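# One Noisy Label per Instance: Anchor-Free Label Correction under Additive Instance-Dependent Noise with an Elliptical Crowd

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning instance-dependent annotator confusions typically require anchor points, clean labels, or several labels for the same instance. We remove these requirements for the additive softmax transition model of Guo, Wang and Yi. Suppose that there are at least three classes and that, at each instance, the annotator effects are elliptically distributed across the crowd, with unknown nonsingular scatter and unknown nondegenerate radial law. We prove that one noisy label per instance identifies the clean posterior and every transition row of positive class probability. The only further condition is that the central annotator's most likely answer is correct. For two classes, identification can fail. We then determine the minimax rates for $\beta$-Hölder models in dimension $p$ with bounded parameters, when $R$ annotators share $n$ labels equally and $R$ is at most polynomial in $n/R$. The rate is $n^{-\beta/(2\beta+p)}+R^{-1/2}$ for the clean posterior and $(n/R)^{-\beta/(2\beta+p)}+R^{-1/2}$ for the transition matrices. A sufficiently large crowd therefore attains the clean-label rate. The resulting likelihood ratio test approaches the error of an oracle that knows the model.

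## 1 Introduction

Correcting a crowdsourced label requires knowing how its annotator errs on that particular instance. Guo, Wang and Yi [1] describe these errors by a mixed effects model, in which the logits of the noise transition matrix are the sum of an annotator effect and a true-class effect. They prove posterior concentration from *anchor points*, whose true class is certain, and use the fitted matrices in a pairwise likelihood ratio test (LRT). Their synthetic experiments retain only one annotation per instance. Label correction, however, is needed where the class is uncertain. Whether the model can be learned there from single annotations is left unanswered.

Available theory points toward collecting more information. Liu, Cheng and Zhang [2] show that an unrestricted instance-dependent matrix requires three informative labels per instance; see also [3]. Recent identification results likewise use repeated measurements [4, 5]. Other guarantees take the confusions to be instance-independent [6], or allow instance dependence on a set of outliers [7]. The neural method of [8] models dependence on both the annotator and the instance by transferring information between annotators. To our knowledge, no earlier result identifies the model of [1] from single labels while leaving its dependence on the instance nonparametric.

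We **use the variation across annotators in place of repeated labels**. At a fixed instance, the latent classes determine a nonlinear map from an annotator's effect to that annotator's label probabilities. We show that **only the true map can be inverted to restore the symmetry of the crowd**.

Several ingredients have precedents. Inverting a mixed logit map is standard in demand estimation [9], where the mixing law is usually identified through observed covariates [10]. Here the varying inputs and their law are both unobserved. Symmetry has been used to identify transformations [11] and location mixtures [12], and measure-preserving flows are used to study nonlinear independent component analysis [13]. Our proofs also use Ax's theorem [14], split-sample Taylor debiasing [15], and Smolyak's truncation [16].

The contributions are as follows. (1) For at least three classes, we prove identification under every nondegenerate elliptical crowd, with no exceptional parameter values. We also show what fails for unrestricted crowds and for two classes (Section 3.1). (2) Under smoothness and boundedness conditions, and for polynomially bounded crowd size, we obtain matching upper and lower rates without logarithmic factors. The upper bounds degrade linearly with the distance from ellipticity (Section 3.2). (3) Under the same conditions, we bound the excess error of anchor-free label correction over the oracle (Section 3.3).

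## 2 Problem Setup

**Objective and Data.** Features lie in $[0,1]^p$ and labels in $[K]$. Each of $R$ annotators labels $N$ fresh instances, so there are $n=RN$ observations $(x_i,r_i,\tilde y_i)$. No instance is labeled twice and no true label is observed. We want to learn the clean posterior $\pi_k(x)=\mathbb P(y=k\mid x)$ and the transition matrices $\tau^{(r)}_{kl}(x)=\mathbb P(\tilde y^{(r)}=l\mid y=k,x)$.

**Noise transition model.** Let $m=K-1$ and $V=\{a\in\mathbb R^K:\sum_la_l=0\}$. Let $\mathcal S$ be the probability simplex, $\mathcal S^\circ$ its relative interior, and $G:V\to\mathcal S^\circ$ the softmax. The $k$th transition row is

$$\tau^{(r)}_k(x)=G\big(a_r(x)+b_k(x)\big),\qquad a_r(x),\,b_k(x)\in V. \tag{1}$$

This is model (3) of [1], with arbitrary functions in place of its networks. Put $\theta=(\pi,b_1,\dots,b_K)$. The label probabilities of annotator $r$ are

$$q_r(x)=F_{\theta(x)}(a_r(x)),\qquad F_\theta(a)=\sum_{k=1}^K\pi_kG(a+b_k). \tag{2}$$

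We call $\theta$ *oriented* if $b_{kk}>b_{kl}$ for all $l\ne k$. This fixes the names of the classes. It constrains only the central annotator $a=0$, so individual annotators may be worse than chance.

**The crowd.** The functions $a_1,\dots,a_R$ are independent and need not be identically distributed. The *crowd law* at $x$ is the law of $a_r(x)$ for uniformly chosen $r$. It is *elliptical* if it is the law of $Sz$, where:

- $S$ is a symmetric positive definite operator on $V$, normalized by $\operatorname{tr}S=m$;
- $z$ has a spherical (orthogonally invariant) law $\mu\ne\delta_0$.

Both $S$ and $\mu$ are unknown and may vary with $x$. A nonzero center is absorbed into the $b_k$.

In [1], $a_r(x)$ is the centered version of $\mathbf A^{(r)}\psi_1(x)$, and the rows of $\mathbf A^{(r)}$ have independent $\mathcal N(0,\Sigma_\alpha^{(r)})$ priors. Annotators drawn from these priors form a Gaussian scale mixture at each $x$. This crowd is elliptical wherever it is not identically zero.

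**Notation.** We write $T_\#\mu$ for a pushforward, $|\cdot|$ for the Euclidean or Frobenius norm, and $D$ for the derivative.

## 3 Main Results

### 3.1 Identifiability without anchor points

Single labels reveal each regression function $q_r$. The crowd then reveals the law of $q_r(x)$ across annotators, which is $(F_\theta\circ S)_\#\mu$. The following theorem recovers the model from this law, separately at each instance.

**Theorem 1.** *Let $K\ge3$, and let $(S,\mu)$ and $(S',\mu')$ describe elliptical crowds. If*

$$(F_\theta\circ S)_\#\mu=(F_{\theta'}\circ S')_\#\mu',$$

*then $S=S'$, $\mu=\mu'$, and $\sum_k\pi_k\delta_{b_k}=\sum_k\pi'_k\delta_{b'_k}$. If $\theta$ and $\theta'$ are oriented, then $\pi=\pi'$, and $b_k=b'_k$ whenever $\pi_k>0$. Consequently $a_r=F_\theta^{-1}(q_r)$ and all rows $\tau_k^{(r)}$ with $\pi_k>0$ are identified.*

The theorem needs no density, moments, or tail condition on $\mu$. In particular, it applies to crowds with bounded effects. The transition matrices need not be invertible.

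The next result shows that some assumption on the crowd is necessary, as is the restriction $K\geq3$.

**Proposition 2.**

*(a) Without a restriction on the effects $a_r$, every function $\theta'(\cdot)$ is compatible with the law of the single-label data. If $\theta'=\theta$ at the anchor points, the competing model also has the same transition matrices there.*

*(b) Let $K=2$, let $\theta$ be oriented with $0<\pi_1<1$, and let the crowd law be symmetric with infinite support. Put $\rho_k=e^{b_{k1}-b_{k2}}$. Among oriented models with symmetric crowds, $\theta$ is identified if and only if*

$$\pi_1\rho_1+\pi_2\rho_2\ne\rho_1\rho_2(\pi_1\rho_2+\pi_2\rho_1). \tag{3}$$

Part (a) shows that, once the networks are unrestricted, even exact knowledge at every anchor point does not determine the model elsewhere.

### 3.2 Minimax rates

Conditions A.1–A.3 in Appendix A require $\beta$-Hölder smoothness, bounded parameters, and a crowd law within Wasserstein distance $\eta$ of a nondegenerate elliptical law. The case $\eta=0$ is exact ellipticity. We measure transition error by

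$$\mathcal L_r(x)=\sum_k\pi_k(x)\,\big\|\hat\tau_k^{(r)}(x)-\tau_k^{(r)}(x)\big\|_1 .$$

**Theorem 3.** *Let $K\ge3$, assume Conditions A.1–A.3, and suppose $R\le N^J$ for a fixed integer $J\geq1$. For every $x$ and $r$, the estimator in Section 4 satisfies*

$$\mathbb E\|\hat\pi(x)-\pi(x)\|_1\le C\big(n^{-\beta/(2\beta+p)}+R^{-1/2}+\eta\big), \tag{4}$$

$$\mathbb E\,\mathcal L_r(x)\le C\big(N^{-\beta/(2\beta+p)}+R^{-1/2}+\eta\big). \tag{5}$$

*The constant depends only on $K,p,\beta,J$ and the bound $L$ in Appendix A. For $\eta=0$ and $L\ge L_0(K,p,\beta)$, both bounds are minimax optimal up to constants, at each $x$ and $r$.*

*Remark 1.* The first term of (4) is the minimax rate from $n$ clean labels [17]. It is attained from single noisy labels whenever $\eta=0$ and $n^{2\beta/(2\beta+p)}\le R\le n^{1-\epsilon}$ for fixed $\epsilon>0$. Below this range the rate is $R^{-1/2}$, and more labels from the same annotators cannot improve it.

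*Remark 2.* A fixed, nonrandom crowd is covered as well. In that case $\eta$ measures the distance of its empirical law from ellipticity.

### 3.3 Pairwise likelihood ratio test for label correction

Consider an instance not used for fitting. Suppose a fixed panel $\mathcal R\subset[R]$ labels it, independently given $(x,y)$ and the annotators' effects. The pairwise LRT of [1], with threshold one and our estimates, returns

$$\bar y\in\arg\max_k\ \hat\pi_k(x)\prod_{r\in\mathcal R}\hat\tau^{(r)}_{k,\tilde y^{(r)}}(x).$$

Let $\Re_{\rm Bayes}$ be the error of the same rule with the true posterior and transition matrices.

**Corollary 4.** *Under the conditions of Theorem 3,*

$$\mathbb P(\bar y\ne y)-\Re_{\rm Bayes}\le C(1+|\mathcal R|)\big(N^{-\beta/(2\beta+p)}+R^{-1/2}+\eta\big).$$

## 4 Algorithm

Fix $x$. We estimate $\vartheta=(\theta,S)$ by making the inverted effects $S^{-1}F_\theta^{-1}(q_r(x))$ look spherical. Each $q_r(x)$ is estimated from only $N$ labels, so direct substitution is too biased to give (4). We remove that bias first. Assume $N\ge J+2$, since otherwise the upper bounds are trivial.

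**Local estimates.** Split each annotator's observations into $J+2$ nearly equal folds: a design fold, a pilot fold, and folds $1,\dots,J$. Set

$$h_\ell=2^{-\ell}N^{-1/(2\beta+p)},\qquad 0\le\ell\le\ell_*=\Big\lfloor\frac{\log_2R}{2\beta+p}\Big\rfloor .$$

Let $U_\ell(x')$ list the monomials of degree less than $\beta$ in $(x'-x)/h_\ell$, with the constant first, multiplied by $\mathbf 1\{\|x'-x\|_\infty\le h_\ell\}$. The Gram matrix $\Gamma_\ell=h_\ell^{-p}\mathbb E[U_\ell U_\ell^\top]$ satisfies $\Gamma_\ell\succeq c_0I$, with $c_0>0$ determined by Condition A.1. Estimate it from the pooled design folds, and project onto $\{\Gamma\succeq c_0I\}$ to obtain $\hat\Gamma_\ell$.

Let $\hat q_{r,j,\ell}$ be the average over fold $j$ of annotator $r$ of

$$h_\ell^{-p}\big(e_1^\top\hat\Gamma_\ell^{-1}U_\ell(x_i)\big)\,e_{\tilde y_i}.$$

Let $\check q_r$ be the same average over the pilot fold with $\ell=0$. Define

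$$\Delta_{r,j,0}=\hat q_{r,j,0}-\check q_r,\qquad \Delta_{r,j,\ell}=\hat q_{r,j,\ell}-\hat q_{r,j,\ell-1}\quad(\ell\ge1).$$

**Debiased crowd averages.** For smooth $g$, estimate $\nu(g)=R^{-1}\sum_r\mathbb E\,g(q_r(x))$ by

$$\hat\nu(g)=\frac1R\sum_{r=1}^R\Bigg\{g(\check q_r)+\sum_{j=1}^J\frac1{j!}\sum_{\ell_1+\dots+\ell_j\le\ell_*}D^jg(\check q_r)\big[\Delta_{r,1,\ell_1},\dots,\Delta_{r,j,\ell_j}\big]\Bigg\}. \tag{6}$$

**Learning the noise transition model.** Lemma 5 provides finitely many smooth, compactly supported functions $\phi_1,\dots,\phi_{I_0}$ with mean zero on every centered sphere. Put $g_{\vartheta,i}=\phi_i\circ S^{-1}\circ F_\theta^{-1}$. Extend it by zero to the affine hull of $\mathcal S$, and then to $\mathbb R^K$ by orthogonal projection. Choose

$$\hat\vartheta\in\arg\min_\vartheta\ \max_{i\le I_0}|\hat\nu(g_{\vartheta,i})|$$

over a $1/n$-net of the compact set $\Theta$ in Appendix A.

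Write $F_\theta=\tilde F_\theta\circ G$, where $\tilde F_\theta$ is the bijection of $\mathcal S$ given in Lemma 1. Let $\hat s_r=\tilde F_{\hat\theta}^{-1}(\operatorname{proj}_{\mathcal S}\check q_r)$, and output $\hat\pi$ together with the rows $\hat\tau^{(r)}_{kl}\propto\hat s_{rl}e^{\hat b_{kl}}$.

## 5 Conclusion

In the additive transition model with at least three classes, an elliptical crowd replaces both anchor points and repeated annotation. Under the conditions of Theorem 3 with $\eta=0$, the minimax cost of the noise for learning the clean posterior is one additional term, $R^{-1/2}$.

## Limitations and Extensions

As in [1], an annotator's effect is shared by all true classes. Our results do not cover interactions between the annotator and the true class in the logits. The constants and the number $I_0$ come from compactness and are not explicit. The rates concern the estimator above, not the neural posterior of [1]. We give no rates for $K=2$, no lower bound matching Corollary 4, and no experiments.

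# Supplemental Materials

Section A states the conditions for Theorem 3 and Corollary 4. Section B contains all proofs.

## A Regularity Conditions

Fix $\beta>0$ and $L\ge2$. Let $\Theta$ be the compact convex set of all $(\theta,S)$ with $\pi\in\mathcal S$, $b_k\in V$, $S$ symmetric, and

$$|b_k|\le L,\qquad b_{kk}\ge b_{kl}+1/L\ \ (l\ne k),\qquad S\succeq I/L,\qquad\operatorname{tr}S=m.$$

Let $\mathcal M$ be the set of spherical laws with $\int|z|\,d\mu\le L$ and $\mu(|z|\ge1/L)\ge1/L$. It is weakly compact and excludes $\delta_0$.

**A.1** The pairs $(x_i,y_i)$ are i.i.d. and independent of the annotator effects. The feature density is unknown and lies in $[1/L,L]$. Given the pairs and the effects, the labels are drawn independently from (1).

**A.2** The Hölder norms satisfy $\|\theta\|_{C^\beta}\le L$ and $\mathbb E\exp(\|a_r\|_{C^\beta}/L)\le2$ for every $r$.

**A.3** For every $x$ there are $S(x)$ and $\mu_x\in\mathcal M$ such that $(\theta(x),S(x))\in\Theta$ and the crowd law is within 1-Wasserstein distance $\eta$ of $S(x)_\#\mu_x$.

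No lower bound on $\pi_k$ is imposed, so anchor points may be present or absent.

## B Proofs

### B.1 Preliminaries

#### B.1.1 The mixed logit map

Define

$$\tilde F_\theta(s)_l=s_lw_{\theta,l}(s),\qquad w_{\theta,l}(s)=\sum_k\frac{\pi_ke^{b_{kl}}}{\sum_js_je^{b_{kj}}}.$$

Then $F_\theta=\tilde F_\theta\circ G$, and $w_{\theta,l}>0$ on the closed simplex.

**Lemma 1.**

*(a) $F_\theta:V\to\mathcal S^\circ$ is an analytic diffeomorphism.*

*(b) $\tilde F_\theta$ is a bijection of $\mathcal S$. Its inverse is jointly analytic in $(\theta,q)$, up to the boundary.*

*(c) $F_{\theta'}^{-1}(F_\theta(a))=a+W_{\theta,\theta'}(G(a))$, where $W$ is jointly analytic in $(\theta,\theta',s)$ for $s\in\mathcal S$, and $W_{\theta,\theta}=0$.*

*(d) Suppose $\sum_j\{c_jG(a+v_j)+DG(a+v_j)u_j\}=0$ for all $a$, with finitely many distinct $v_j\in V$, and with $c_j\in\mathbb R$, $u_j\in V$. Then all $c_j$ and $u_j$ vanish.*

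*Proof.* (a) This is the inversion of [9]. For $q\in\mathcal S^\circ$, the function

$$a\mapsto\sum_k\pi_k\log\sum_le^{a_l+b_{kl}}-\langle q,a\rangle$$

has positive definite Hessian on $V$. It is at least $\max_la_l-\langle q,a\rangle-C$, and so is coercive. Its unique critical point solves $F_\theta(a)=q$. The inverse function theorem gives analyticity.

(b) By (a), applied to subsets of the noisy labels, $\tilde F_\theta$ is a diffeomorphism of the relative interior of each face. If $s_l=0$, its $l$th coordinate has differential $w_{\theta,l}(s)\,ds_l$. The full derivative is therefore block triangular with invertible blocks. Apply the implicit function theorem.

(c) With $s'=\tilde F_{\theta'}^{-1}(\tilde F_\theta(s))$, we have $s'_l/s_l=w_{\theta,l}(s)/w_{\theta',l}(s')$. Take logarithms and project onto $V$.

(d) Put $t_l=e^{a_l}$. The sum is a homogeneous rational function of $t$, with possible poles on the distinct hyperplanes $\sum_it_ie^{v_{ji}}=0$. On the $j$th hyperplane, its $l$th coordinate has double-pole numerator $-t_le^{v_{jl}}\sum_it_ie^{v_{ji}}u_{ji}$. This vanishes there only if $u_j$ is a constant vector, that is, $u_j=0$. The simple pole then gives $c_j=0$. ∎

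#### B.1.2 Images of ellipsoids

Use coordinates $u_l=a_l-a_K$ and $t_l=e^{u_l}$ for $l\le m$. Then $F_\theta$ is rational in $t$. We use the following form of Ax's theorem [14, Theorem 3]. If real analytic functions $f_1,\dots,f_j$ on a connected open set are linearly independent over $\mathbb Q$ modulo constants, then

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(f_1,\dots,f_j,e^{f_1},\dots,e^{f_j})\ge j+\operatorname{rank}Df, \tag{7}$$

where the rank is the generic rank of the Jacobian.

**Lemma 2.** *Let $m\ge2$, and let $E=\{u:u^\top Pu=1\}$ with $P$ positive definite.*

*(a) On a connected open piece of $E$, the functions $t_1,\dots,t_m$ are algebraically independent over $\mathbb R(u)$.*

*(b) If $F_{\theta'}^{-1}\circ F_\theta$ maps $E$ onto a centered ellipsoid $E'$, then it is the identity.*

*Proof.* (a) The $u_l$ are linearly independent modulo constants on $E$, and their Jacobian has rank $m-1$. Hence (7) gives $\operatorname{trdeg}\mathbb R(u,t)\ge2m-1$, whereas $\operatorname{trdeg}\mathbb R(u)=m-1$.

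(b) Let $u',t'$ be the coordinates of the image point, and write $E'=\{u'^\top P'u'=1\}$. The rational equations $F_{\theta'}(t')=F_\theta(t)$ have invertible Jacobian in $t'$. Thus $t'$ is algebraic over $\mathbb R(t)$, and $A=\partial u'/\partial u$ is rational in $(t,t')$.

Since $A$ maps tangent spaces of $E$ to those of $E'$, the vector $A^\top P'u'$ is parallel to $Pu$. Therefore

$$u'=\kappa v,\qquad v=P'^{-1}A^{-\top}Pu,\qquad\kappa^2\,v^\top P'v=1.$$

So $u'$ is algebraic over $\mathbb R(u,t)$, and $\mathbb R(u,t,u',t')$ has transcendence degree $2m-1$.

If some $u'_l$ were linearly independent of $u_1,\dots,u_m$ over $\mathbb Q$ modulo constants, (7) would give degree at least $2m$. Hence $u'=Mu+c$ on the piece of $E$, for a rational matrix $M$. For some positive integer $j$, the difference $F_{\theta'}(Mu+c)-F_\theta(u)$ is rational in $t_1^{1/j},\dots,t_m^{1/j}$. By (a), it vanishes identically.

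Thus $u'=Mu+c$ everywhere. Lemma 1(c) bounds $u'-u$, so $M=I$. Both ellipsoids are centered, so $c=0$. ∎

#### B.1.3 Vector fields preserving a spherical law

A smooth vector field $Y$ *preserves* $\mu$ if $\int\langle Y,\nabla\varphi\rangle\,d\mu=0$ for all $\varphi\in C_c^\infty(V)$. For skew $X$, the rotation field $Xz$ preserves every spherical law. On an open cone, $\mathcal E$ denotes any function that decays exponentially in $|z|$, as does each of its derivatives.

We need one expansion. Suppose $H$ is analytic on $V$ and, as a function of $t=t(Sz)$, extends analytically to $t=0$. Its Taylor series is

$$H(z)=\sum_{\mathbf j\in\mathbb N^m}c_{\mathbf j}e^{\langle\alpha_{\mathbf j},z\rangle},\qquad\langle\alpha_{\mathbf j},z\rangle=\sum_lj_lu_l(Sz).$$

Choose a direction along which the $u_l(Sz)$ are negative and rationally independent. On a narrow cone around it, $H=c_{\mathbf 0}+\mathcal E$. The exponents along that direction are distinct and tend to $-\infty$ linearly in $|\mathbf j|$. So if $c_{\mathbf 0}=0$ and $H\not\equiv0$, a unique term dominates. After narrowing the cone,

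$$H(z)=e^{\langle\alpha,z\rangle}(c+\mathcal E),\qquad c\ne0,\qquad\langle\alpha,z\rangle\le-\epsilon|z| \tag{8}$$

for some $\epsilon>0$.

**Lemma 3.** *Let $m\ge2$, and let $Y$ preserve a spherical probability law $\mu\ne\delta_0$.*

*(a) If $\mu$ has bounded support, then $Y$ is tangent to the outermost sphere of the support.*

*(b) If the support is unbounded and $Y=Mz+c+\mathcal E$ on a cone, with $\operatorname{tr}M=0$, then $M$ is skew and $c=0$.*

*(c) If the support is unbounded, then on no cone can*

$$Y=e^{\langle\alpha,z\rangle}\big(Xc-\langle\alpha,Xz\rangle c+\mathcal E\big) \tag{9}$$

*hold with $X$ skew, $X\alpha\ne0$ and $c\ne0$.*

*Proof.* Write $z=\rho\omega$ with $|\omega|=1$. Away from zero, $\mu=v(\rho)\,dz$ for a nonnegative distribution $v$. Preservation means

$$v'(\rho)\langle\omega,Y\rangle+v(\rho)\operatorname{div}Y=0.$$

Suppose $\langle\omega,Y\rangle\ne0$ on the product of a radial interval and an open set of directions. Divide by it and integrate against a bump function in $\omega$. This gives a linear ordinary differential equation for $v$ with smooth coefficient. So $v$ is smooth on the interval, and is either identically zero or positive. In the positive case, for each of these directions,

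$$(\log v)'(\rho)=-\operatorname{div}Y/\langle\omega,Y\rangle. \tag{10}$$

(a) If tangency fails somewhere, apply this alternative around the outer radius. Since $v$ vanishes beyond that radius, it vanishes near it, a contradiction.

(b) If the conclusion fails, $\langle z,Mz+c\rangle$ is a nonzero polynomial. Choose directions on which its top homogeneous part is bounded away from zero. Because the support is unbounded, (10) holds for all large $\rho$. Its right side decays exponentially, so $v$ tends to a positive constant. This contradicts finiteness of $\mu$.

(c) Direct differentiation gives

$$\operatorname{div}Y=e^{\langle\alpha,z\rangle}\big(-\langle\alpha,Xz\rangle\langle\alpha,c\rangle+\mathcal E\big).$$

Choose directions on which $\langle\alpha,X\omega\rangle\langle\omega,c\rangle$ is bounded away from zero. Then (10) holds for large $\rho$, and

$$\lim_{\rho\to\infty}(\log v)'(\rho)=-\langle\alpha,c\rangle/\langle\omega,c\rangle.$$

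The left side does not depend on $\omega$. Since $m\ge2$, this forces $\langle\alpha,c\rangle=0$. The right side of (10) then decays exponentially, which gives the contradiction in (b). ∎

### B.2 Proof of Theorem 1

The diffeomorphism $T=S'^{-1}\circ F_{\theta'}^{-1}\circ F_\theta\circ S$ sends $\mu$ to $\mu'$. We show that $S=S'$ and that $T$ is the identity. Then $\mu=\mu'$ and $F_\theta=F_{\theta'}$, and Lemma 1(d) identifies the mixing measure. Under orientation, the largest coordinate of each atom names its class.

**Bounded support.** The map $T$ carries the unbounded component of the complement of $\operatorname{supp}\mu$ onto the corresponding component for $\mu'$. It therefore carries one outermost sphere onto the other. Lemma 2(b) gives $F_\theta=F_{\theta'}$. The two ellipsoids then coincide, so $S$ and $S'$ are proportional. Their traces agree, so $S=S'$.

**Unbounded support.** By Lemma 1(c), $T(z)=\Lambda z+H(z)$, where $\Lambda=S'^{-1}S$ and $H$ has the expansion of Section B.1.3. For every skew $X$, the pulled-back rotation field

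$$Y=(DT)^{-1}XT$$

preserves $\mu$. On a cone it equals $\Lambda^{-1}X(\Lambda z+c_{\mathbf 0})+\mathcal E$.

By Lemma 3(b), $Xc_{\mathbf 0}=0$ and $\Lambda^{-1}X\Lambda$ is skew for every skew $X$. The first statement gives $c_{\mathbf 0}=0$. The second says that the symmetric operator $\Lambda\Lambda^\top$ commutes with every skew $X$, so it is scalar. Hence $S^2$ and $S'^2$ are proportional, which gives $S=S'$ and $\Lambda=I$.

Suppose $H\not\equiv0$. Take the expansion (8) and a skew $X$ with $X\alpha\ne0$. The field

$$Y-Xz=(I+DH)^{-1}(XH-DH\,Xz)$$

preserves $\mu$ and has the form (9). This contradicts Lemma 3(c), so $H=0$. ∎

### B.3 Proof of Proposition 2

(a) Set $a'_r(x)=F_{\theta'(x)}^{-1}(q_r(x))$. Every $q_r$ is unchanged, and $a'_r(x)=a_r(x)$ wherever $\theta'(x)=\theta(x)$.

(b) Put $t=e^{a_1-a_2}$, $\kappa=\rho_1\rho_2$, $\zeta=\pi_1\rho_1+\pi_2\rho_2$, and $\gamma=\pi_1\rho_2+\pi_2\rho_1$. The odds of noisy label 1 are

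$$O(t)=\frac{t(\zeta+\kappa t)}{1+\gamma t}.$$

This rational function has degree two, since $\zeta\gamma-\kappa=\pi_1\pi_2(\rho_1-\rho_2)^2>0$. Comparing zeros and poles shows that $O(t)O(1/t)$ is constant exactly when $\zeta=\kappa\gamma$, that is, when (3) fails.

Suppose (3) holds, and let $O_*$ be the odds function of a competing model. The increasing map $T=O_*^{-1}\circ O$ transports one crowd law to the other. By symmetry, so does the increasing map $1/T(1/t)$. The two maps therefore agree on the infinite support. They are analytic and algebraic, so they agree identically.

With $t'=T(t)$, we obtain $O(t)=O_*(t')$ and $O(1/t)=O_*(1/t')$. If $O(1/t)$ belonged to $\mathbb R(O(t))$, it would be a Möbius function of $O(t)$ exchanging $0$ and $\infty$. Their product would then be constant, contrary to (3). Since $O$ has degree two, it follows that

$$\mathbb R(t)=\mathbb R\big(O(t),O(1/t)\big)\subseteq\mathbb R(t').$$

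As $\deg O_*\le2$, these fields coincide. Thus $T$ is a Möbius map fixing $0$, $1$ and $\infty$, and is the identity. Lemma 1(d) identifies $\theta$.

Now suppose $\zeta=\kappa\gamma$. For any $\gamma'>1$, let $\rho'_1>1>\rho'_2$ be the roots of $\rho^2-\gamma'(1+\kappa)\rho+\kappa$, and define $\pi'$ by

$$\pi'_1-\pi'_2=\frac{\gamma'(\kappa-1)}{\sqrt{\gamma'^2(1+\kappa)^2-4\kappa}}\in(-1,1).$$

These are distinct oriented models with $O_*(t)=\kappa t(\gamma'+t)/(1+\gamma't)$. Each satisfies $O_*(t)O_*(1/t)=\kappa^2=O(t)O(1/t)$. Hence $O_*^{-1}\circ O$ commutes with $t\mapsto1/t$. It sends the crowd to another symmetric crowd with the same observable law. ∎

### B.4 Stability of the identification

To obtain rates, we also need a first-order version of Theorem 1. For skew $X$, write $\partial_X\varphi=\langle Xz,\nabla\varphi\rangle$.

**Lemma 4.** *Let $K\geq3$ and let $(S,\mu)$ describe an elliptical crowd. Let $\dot S$ be symmetric with trace zero, and let $\dot F$ be a $V$-valued finite sum of the type in Lemma 1(d). Put*

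$$\xi(z)=Mz+H(z),\qquad M=-S^{-1}\dot S,\qquad H(z)=-S^{-1}DF_\theta(Sz)^{-1}\dot F(Sz).$$

*If $\int\langle\xi,\nabla\partial_X\varphi\rangle\,d\mu=0$ for all skew $X$ and all $\varphi\in C_c^\infty(V)$, then $\dot S=0$ and $\dot F=0$.*

*Proof.* For $l\le m$ we can write $F_{\theta,l}=t_lf_l(t)$ and $\dot F_l=t_l\dot f_l(t)$. Here $f_l,\dot f_l$ are rational and regular at zero, with $f_l(0)>0$. In the coordinates $u$,

$$DF_\theta^{-1}\dot F=\big(f_l\delta_{lj}+t_j\partial_jf_l\big)_{l,j}^{-1}\,\dot f .$$

So $H$ is rational in $t$ and analytic at $t=0$.

It suffices to show that $H=0$ and $M+M^\top$ is scalar. Indeed, the equation $S^{-1}\dot S+\dot SS^{-1}=2cI$ has the unique solution $\dot S=cS$, and the trace condition gives $c=0$.

Rotation invariance gives $\int\partial_X\langle\xi,\nabla\varphi\rangle\,d\mu=0$. Subtracting this from the hypothesis shows that the commutator

$$Y=X\xi-D\xi\,Xz$$

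preserves $\mu$.

Suppose the support is bounded. Since $\langle z,Y\rangle=-\partial_X\langle z,\xi\rangle$, Lemma 3(a) shows that $\langle z,Mz\rangle+\langle z,H\rangle$ is constant on the outermost sphere. By Lemma 2(a), this identity remains true when the argument $t$ of $H$ is treated as an indeterminate. Its odd part in $z$ gives $H=0$. Its even part shows that $M+M^\top$ is scalar.

Suppose the support is unbounded. On a cone, $Y=(XM-MX)z+Xc_{\mathbf 0}+\mathcal E$. Lemma 3(b) gives $c_{\mathbf 0}=0$ and shows that $M+M^\top$ commutes with every skew $X$. Thus it is scalar, and $M=0$ as above. If $H\not\equiv0$, then (8) puts $Y$ in the form (9), contradicting Lemma 3(c). ∎

Define the discrepancy

$$d(\vartheta,\vartheta')=|S-S'|+\sum_k\Big\{|\pi_k-\pi'_k|+\min(\pi_k,\pi'_k)\,|b_k-b'_k|\Big\}.$$

Fix a countable subset of $C_c^\infty(V)$ that is $C^1$-dense among the functions supported in each ball of integer radius. Enumerate as $\phi_1,\phi_2,\dots$ the functions $\partial_X\varphi$, with $\varphi$ in this subset and $X$ in a basis of the skew operators. For $m\ge2$, a law is spherical exactly when it annihilates every $\phi_i$.

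**Lemma 5.** *Let $K\ge3$. There is $I_0=I_0(K,L)$ such that, for all $\vartheta,\vartheta'\in\Theta$ and $\mu\in\mathcal M$,*

$$d(\vartheta,\vartheta')\le I_0\max_{i\le I_0}\Big|\int\phi_i\circ T\,d\mu\Big|,\qquad T=S'^{-1}\circ F_{\theta'}^{-1}\circ F_\theta\circ S.$$

*Proof.* Otherwise, for each $j$ there is a counterexample $(\vartheta_j,\vartheta'_j,\mu_j)$ with $I_0=j$. Put $d_j=d(\vartheta_j,\vartheta'_j)>0$. Passing to subsequences throughout, let the triples converge to $(\vartheta,\vartheta',\mu)$. The limiting law $T_\#\mu$ annihilates every $\phi_i$, so it is spherical. Theorem 1 gives $d(\vartheta,\vartheta')=0$. Hence $d_j\to0$ and $F_\theta=F_{\theta'}$.

Let $\dot S=\lim(S'_j-S_j)/d_j$. Fix $k$, and suppose $\pi'_{jk}\ge\pi_{jk}$ along the subsequence; the other case is symmetric. The $k$th term of $F_{\theta'_j}-F_{\theta_j}$ is

$$(\pi'_{jk}-\pi_{jk})\,G(\cdot+b'_{jk})+\pi_{jk}\big\{G(\cdot+b'_{jk})-G(\cdot+b_{jk})\big\}.$$

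Put $c_k=\lim(\pi'_{jk}-\pi_{jk})/d_j$ and $v_k=\lim\pi_{jk}(b'_{jk}-b_{jk})/d_j$. After division by $d_j$, this term converges uniformly to

$$\begin{cases}c_kG(\cdot+b_k)+DG(\cdot+b_k)v_k,&b_k=b'_k,\\[2pt](c_k+c'_k)\,G(\cdot+b'_k)-c'_kG(\cdot+b_k),&b_k\ne b'_k,\end{cases}$$

where $c'_k=|v_k|/|b'_k-b_k|$. Let $\dot F$ be the sum of these limits. By orientation, different classes involve different shifts. Moreover,

$$|\dot S|+\sum_k(|c_k|+|v_k|)=1.$$

Lemma 1(d) therefore shows that $\dot S$ and $\dot F$ are not both zero.

Taylor expansion of the inverse map gives $(T_j-\mathrm{id})/d_j\to\xi$ locally uniformly, with $\xi$ as in Lemma 4. For fixed $i$, the functions $\phi_i\circ T_j$ are supported in a common compact set by Lemma 1(c). Since $\int\phi_i\,d\mu_j=0$,

$$\int\langle\xi,\nabla\phi_i\rangle\,d\mu=\lim_j\frac1{d_j}\int\phi_i\circ T_j\,d\mu_j=0 .$$

By the commutator identity in Lemma 4, the left side equals $\int\langle Y,\nabla\varphi\rangle\,d\mu$ when $\phi_i=\partial_X\varphi$. It therefore vanishes for all $X$ and $\varphi$, by linearity and $C^1$-density. Lemma 4 gives $\dot S=0$ and $\dot F=0$, a contradiction. ∎

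### B.5 Proof of Theorem 3

Write $\varepsilon=N^{-\beta/(2\beta+p)}$ and $\varepsilon_*=n^{-\beta/(2\beta+p)}$. The definition of $\ell_*$ and the bound $R\le N^J$ give

$$\varepsilon2^{-\beta\ell_*}\asymp R^{-1/2}\varepsilon2^{p\ell_*/2}\asymp\varepsilon_*,\qquad\varepsilon^{J+1}\le\varepsilon_*,\qquad\varepsilon(\ell_*+1)\le C. \tag{11}$$

**Upper Bound. Step 1: local estimates.** Rosenthal's inequality gives, for each fixed $s\geq2$,

$$\big(\mathbb E|\hat\Gamma_\ell-\Gamma_\ell|^s\big)^{1/s}\le C_s(nh_\ell^p)^{-1/2}\le C_sh_\ell^\beta2^{-p(\ell_*-\ell)/2}.$$

Thus $\Upsilon=1+\sum_{\ell\le\ell_*}h_\ell^{-\beta}|\hat\Gamma_\ell-\Gamma_\ell|$ has bounded moments of every order. So does $Q_r=1+\|q_r\|_{C^\beta}$, by A.2 and the boundedness of the derivatives of $G$.

Condition on $a_r$ and the design folds. Expanding $q_r$ in its Taylor polynomial at $x$ shows that $\hat q_{r,j,\ell}$ has bias at most $CQ_r\Upsilon h_\ell^\beta$. Its summands are bounded by $Ch_\ell^{-p}$ and are nonzero with probability at most $Ch_\ell^p$. Hence its variance is at most $C/(Nh_\ell^p)$. At $\ell=0$, Rosenthal's inequality also bounds every moment of $|\check q_r-q_r(x)|/\varepsilon$.

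Let $\mathbb E_r$ condition on $a_r$, the design folds, and $\check q_r$. These bounds yield a variable $\Xi_r\geq1$, measurable under this conditioning and with bounded moments of every order, such that

$$|\mathbb E_r\Delta_{r,j,\ell}|\le\Xi_r\varepsilon2^{-\beta\ell},\qquad\big(\mathbb E_r|\Delta_{r,j,\ell}|^2\big)^{1/2}\le\Xi_r\varepsilon2^{p\ell/2}. \tag{12}$$

Increments from different folds $j$ are conditionally independent.

**Step 2: crowd averages.** Let $\|g\|_{C^{J+1}}\le1$, and let $\hat g_r$ be the expression in braces in (6). Put $\bar q_r=\mathbb E_r\hat q_{r,1,\ell_*}$, so that $\sum_{\ell\le\ell_*}\mathbb E_r\Delta_{r,j,\ell}=\bar q_r-\check q_r$ for every $j$.

If (6) included all tuples in $\{0,\dots,\ell_*\}^j$, then $\mathbb E_r\hat g_r$ would be the degree-$J$ Taylor polynomial of $g$ at $\check q_r$, evaluated at $\bar q_r$. This differs from $g(\bar q_r)$ by at most $C(\Xi_r\varepsilon)^{J+1}$.

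There are at most $(\ell_*+1)^{j-1}$ tuples with any given sum. By (11) and (12), the omitted tuples of order $j$ contribute at most

$$C(\Xi_r\varepsilon)^j(\ell_*+1)^{j-1}2^{-\beta\ell_*}\le C\Xi_r^j\varepsilon_*$$

to the mean. Also $|\bar q_r-q_r(x)|\le CQ_r\Upsilon\varepsilon_*$. Hence $\mathbb E_r\hat g_r-g(q_r(x))$ has $L^2$ norm at most $C\varepsilon_*$.

By conditional independence and the triangle inequality, the retained terms of order $j$ have conditional $L^2$ norm at most

$$C(\Xi_r\varepsilon)^j(\ell_*+1)^{j-1}2^{p\ell_*/2}\le C\Xi_r^j\varepsilon2^{p\ell_*/2}.$$

Given the features in the design folds, the $\hat g_r$ are independent across annotators. Averaging and using (11), we obtain for general $g$

$$\mathbb E|\hat\nu(g)-\nu(g)|^2\le C\|g\|_{C^{J+1}}^2\,(R^{-1}+\varepsilon_*^2). \tag{13}$$

**Step 3: recovering the parameters.** By Lemma 1, the functions $g_{\vartheta,i}$ have bounded derivatives of every order, jointly in $(\vartheta,q)$. Since $\hat\nu$ is linear, (13) applies to their derivatives in $\vartheta$. The set $\Theta$ is a convex body in its affine hull, so the Sobolev inequality bounds a supremum on $\Theta$ by finitely many $L^2$ norms of derivatives. Consequently

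$$Z=\max_{i\le I_0}\sup_{\vartheta\in\Theta}|(\hat\nu-\nu)(g_{\vartheta,i})|\quad\text{satisfies}\quad\mathbb EZ\le C(R^{-1/2}+\varepsilon_*).$$

Let $\vartheta_0=(\theta(x),S(x))$ and $\nu_0=(F_{\theta(x)}\circ S(x))_\#\mu_x$. Condition A.3 gives $|(\nu-\nu_0)(g_{\vartheta,i})|\le C\eta$, and $\nu_0(g_{\vartheta_0,i})=0$. Comparing $\hat\vartheta$ with the net point nearest to $\vartheta_0$ yields

$$\max_{i\le I_0}|\nu_0(g_{\hat\vartheta,i})|\le2Z+C(\eta+1/n).$$

Lemma 5 now gives $\mathbb E\,d(\vartheta_0,\hat\vartheta)\le C(\varepsilon_*+R^{-1/2}+\eta)$, which proves (4).

Finally, $\|\tilde F_{\hat\theta}-\tilde F_{\theta(x)}\|_\infty\le Cd(\vartheta_0,\hat\vartheta)$, and the inverse maps are uniformly Lipschitz by Lemma 1(b). Therefore

$$|\hat s_r-G(a_r(x))|+\sum_k\pi_k|\hat b_k-b_k|\le C\big\{d(\vartheta_0,\hat\vartheta)+|\check q_r-q_r(x)|\big\}.$$

Each transition row is Lipschitz in $(s,b_k)$, so (5) follows.

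**Lower Bound.** We use Le Cam's two-point method [17]. Start with uniform features, uniform $\pi$, and $b_k=e_k-\mathbf 1/K$. Take constant effects $a_r\equiv z_r$, independent with standard Gaussian law $\mathcal N$ on $V$. For $L\geq L_0$, this model and the small perturbations below satisfy A.1–A.3 with $\eta=0$.

*The term $R^{-1/2}$.* Add $\delta(e_1-e_2)$ to both $\pi$ and $b_1$, and call the result $\theta'$. In both models, reveal the constant vectors $q_1,\dots,q_R$. Given these vectors, the data have the same law.

By Lemma 1(c), $F_{\theta'}^{-1}\circ F_\theta=\mathrm{id}+H$ with $\|H\|_\infty+\|DH\|_\infty\le C\delta$. Gaussian integration by parts gives

$$\mathrm{KL}\big((\mathrm{id}+H)_\#\mathcal N\,\|\,\mathcal N\big)=\mathbb E\Big[\tfrac12|H|^2+\operatorname{tr}DH-\log\det(I+DH)\Big]\le C\delta^2.$$

For $\delta=cR^{-1/2}$ with small $c$, the two experiments are within total variation distance $1/10$. This proves the bound for $\pi$.

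For the transition matrices, the quantity $\log(\tau_{11}\tau_{22}/\tau_{12}\tau_{21})$ differs by $2\delta$ between the models, whatever the value of $q_r$. Choose a compact subset of $\mathcal S^\circ$ containing $q_r$ with probability $9/10$ in the first model. On this set, the entries of both matrices are bounded below, so the matrices differ by at least $c'\delta$. The two experiments overlap there with mass at least $4/5$, which proves the bound for $\mathcal L_r$.

*The term $\varepsilon_*$.* Let $\chi$ be a smooth compactly supported function with $\chi(0)=1$. Add $ch^\beta\chi((\cdot-x)/h)(e_1-e_2)$ to $\pi$, with $h=n^{-1/(2\beta+p)}$. Even if the clean labels are revealed, the divergence is at most $Cc^2nh^{2\beta+p}=Cc^2$. The posteriors at $x$ differ by order $\varepsilon_*$.

*The term $\varepsilon$.* Let $a_r=z_r+ch_0^\beta\chi((\cdot-x)/h_0)\,\omega_r$, with the $\omega_r$ independent and uniform on the unit sphere. The crowd is spherical at every instance. For the target annotator $r$, reveal all the random effects except the sign of $\omega_r$. On the event $|z_r|\le1$, the two signs give data laws with divergence at most $Cc^2Nh_0^{2\beta+p}=Cc^2$. Their transition matrices at $x$ differ by order $\varepsilon$. Le Cam's bound, applied conditionally, completes the proof. ∎

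### B.6 Proof of Corollary 4

Condition on the training data, the annotator effects, and the new feature vector. Let $P$ and $\hat P$ be the true and fitted joint laws of $y$ and the panel's labels. The excess error of the rule that maximizes $\hat P$ is at most $\|\hat P-P\|_1$. Replacing one factor at a time gives

$$\|\hat P-P\|_1\le\|\hat\pi(x)-\pi(x)\|_1+\sum_{r\in\mathcal R}\mathcal L_r(x).$$

Take expectations and apply (4) and (5), which hold uniformly in $x$. ∎
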